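\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\allowdisplaybreaks

\title{Volterra Feedback for a Nonlinear Hyperbolic PDE Class:\\ Order Versus Stabilization Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the backstepping controller of a transport PDE with a Volterra nonlinearity at order $N$ is known to stabilize a ball whose certified radius stays bounded as $N\to\infty$. We determine how far this radius can be improved when the nonlinearity also has globally bounded first and second derivatives. For every such plant, a static Volterra feedback of order $N$ that keeps the backstepping kernels through order $k$ stabilizes a ball of radius proportional to $N/k$, in $L^2$ and in the sup-norm, with overshoot independent of $N$ and $k$. An explicit plant shows that $N/k$ is optimal among feedbacks of this form with bounded sup-norm overshoot. On that plant the exact controller stabilizes globally, yet every truncation has a nonzero equilibrium in one fixed ball. The new feedback reduces a state of size $r$ to size $O(r^2/N)$ in one transport time. For $r$ between a constant and a small multiple of $N$, no static Volterra feedback of order $N$ improves this sup-norm rate uniformly over the class.
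\end{abstract}

\section{Introduction}

This paper concerns the size of the initial conditions that a finite Volterra series can stabilize in a nonlinear hyperbolic PDE. Krstic~\cite{PartI} proved local stability under the partial sums of the exact linearizing series. We ask what can be gained by raising the order, and whether partial sums make the best use of it.

\subsection*{Previous results on finite Volterra feedback}

Volterra backstepping originates with Vazquez and Krstic~\cite{VK}, for parabolic plants. The hyperbolic design is due to Krstic~\cite{Exact}. Its order-$N$ truncation $K_N$ is analyzed in~\cite{PartI}. On a small ball the overshoot is bounded and the boundary residual decays geometrically in $N$. The certified radius, however, has an upper bound independent of $N$. The neural surrogate of~\cite{PartII} is subject to the same bound. Neither paper decides whether this restriction comes from the analysis or from the controller. For the local nature of power series feedback in finite dimensions, see~\cite{KAH}.

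Finite Volterra series can approximate functionals outside the domain of a Taylor expansion, as in the Stone--Weierstrass argument of Boyd and Chua~\cite{BC}. That argument gives no rate. Uniform approximation on an infinite-dimensional ball is also delicate: Nemirovskii and Semenov~\cite{NS} showed that smoothness in a Hilbert norm does not guarantee it.

\subsection*{Results of this paper}

The class in~\cite{PartI} contains plants that blow up before the input can act, so an unbounded radius requires a further hypothesis. We assume global bounds on the first and second differences of the nonlinearity. Under this hypothesis we prove three results.

First, keeping the backstepping kernels through order $k$ and redesigning those of orders $k+1,\dots,N$ stabilizes a ball of radius proportional to $N/k$ (Theorem~\ref{thm:main}). The overshoot is independent of $N$ and $k$, and the superexponential decay of $K_k$ near the origin is retained. The case $k=N$ is the controller of~\cite{PartI}. For fixed $k$ the radius grows linearly in $N$.

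Second, on one explicit plant, no such feedback with bounded sup-norm overshoot exceeds a constant multiple of $N/k$ (Theorem~\ref{thm:radius}). For truncations no overshoot condition is needed: every $K_N$ has a nonzero closed-loop equilibrium in the same ball.

Third, the residual $r^2/N$ that the new feedback leaves at time one is optimal in the worst case over the class, in the sup-norm, when $r$ lies between a constant and a small multiple of $N$ (Theorem~\ref{thm:residual}). This lower bound covers every static Volterra feedback of order $N$.

Several tools are borrowed. Writing a boundary controller as a prediction along characteristics is standard; see, for example,~\cite{SA}. The approximation uses the Hermite expansions of Cameron and Martin~\cite{CM} and Wiener~\cite{Wiener}, Lindeberg's one-coordinate-at-a-time comparison, Fej\'er kernels, and majority-vote amplification of polynomials as in~\cite{BNRW}. The third result adapts the packing argument of Lorentz~\cite{Lorentz}, used on the discrete cube in~\cite{IVX}.

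\paragraph*{\normalfont\em Organization of the paper.}
Sections~\ref{sec:problem} and~\ref{sec:results} give the setting and the theorems. Sections~\ref{sec:exact}--\ref{sec:sector} construct the feedback, and Section~\ref{sec:proof} closes the loop. Sections~\ref{sec:radius} and~\ref{sec:residual} prove optimality. The appendix verifies the assumptions for the examples.

\paragraph*{\normalfont\em Terminology.}
We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $B_R$ for the closed ball of radius $R$ in real $L^2(0,1)$, and $u(t)$ for $u(\cdot,t)$. The \emph{residual} is the applied input minus the exact linearizing input.

\section{Problem formulation and standing results}\label{sec:problem}

\subsection{Plant and feedback}

We consider
\begin{equation}\label{eq:plant}
u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad u(x,0)=u_0(x),\qquad 0\le x<1 .
\end{equation}
Solutions are mild. They are continuous in $t$ with values in $L^2$, and for each $t$ and almost every $x$ they satisfy
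\begin{equation}\label{eq:mild}
u(x,t)=\int_{(x+t-1)_+}^tF[u(s)](x+t-s)\,ds+
\begin{cases}u_0(x+t),&x+t\le1,\\ U(x+t-1),&x+t>1.\end{cases}
\end{equation}

A \emph{Volterra polynomial of order at most $N$} is a functional
\begin{equation}\label{eq:poly}
P[u]=p_0+\sum_{n=1}^N\int_{[0,1]^n}p_n(\xi)\,u(\xi_1)\cdots u(\xi_n)\,d\xi,
\qquad p_n\in L^2([0,1]^n).
\end{equation}
Symmetrization converts these integrals into the simplex integrals of~\cite{PartI}. A product of Volterra polynomials is again one, and the orders add. The feedback is always static: $U(t)=P[u(t)]$.

\subsection{Standing assumptions and imported results}

Let $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. The first assumption is that of~\cite{PartI}.

\begin{assumption}[Kernel growth]\label{ass:one}
There are $D_f,\rho_f>0$ and Borel kernels with $|f_n|\le n!\,D_f/\rho_f^{n-1}$ such that, for $\|u\|_1<\rho_f$,
\begin{equation}\label{eq:F}
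F[u](x)=\sum_{n\ge2}\int_{T_n(x)}f_n(x,\xi)\,u(\xi_1)\cdots u(\xi_n)\,d\xi .
\end{equation}
\end{assumption}

\begin{assumption}[Global bounds on real states]\label{ass:two}
For every real $u\in L^1$, the value $F[u](x)$ is defined, is Borel in $x$, and depends only on $u|_{[0,x]}$. There are $L,H>0$ such that, for all real $u,h\in L^1$ and all $x$,
\begin{align*}
|F[u+h](x)-F[u](x)|&\le L\|h\|_1,\\
|F[u+h](x)+F[u-h](x)-2F[u](x)|&\le H\|h\|_1^2 .
\end{align*}
\end{assumption}

For example, $F[u](x)=1-\cos\int_0^xu$ satisfies both assumptions.

\begin{proposition}[Backstepping series, imported]\label{prop:K}
Under Assumption~\ref{ass:one}, there is a series $K[u](x)$ of the form~\eqref{eq:F}, with square integrable kernels at each $x$ and convergent near the origin of $L^2$, such that $u-K[u]$ is constant along the characteristics of small solutions of~\eqref{eq:plant}.
\end{proposition}

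This is the construction of~\cite[Sections 2--4]{Exact}, in the form used in~\cite[Proposition 1 and Section 9]{PartI}. We write $\kappa^{(n)}[u]$ for the order-$n$ term of $K[u](1)$, and $K_N=\sum_{n=2}^N\kappa^{(n)}$ for the truncated feedback.

We also use two classical inequalities of Chebyshev and V.~Markov~\cite{Rivlin}. If a real polynomial $p$ has degree at most $m$ and $|p|\le A$ on $[-T,T]$, then
\begin{align}
|p(t)|&\le A\,(2|t|/T)^m &&(|t|\ge T),\label{eq:cheb}\\
|p^{(j)}(0)|&\le A\,(m/T)^j &&(j\ge0).\label{eq:markov}
\end{align}

\subsection{Feedback classes and overshoot}

\begin{definition}
For $N\ge2$ and $1\le k\le N$, let $\Vcal_{N,k}$ be the set of Volterra polynomials of order at most $N$ whose terms of orders $0,\dots,k$ equal those of $K[\cdot](1)$.
\end{definition}

Thus $\Vcal_{N,N}=\{K_N\}$, while $\Vcal_{N,1}$ allows arbitrary kernels of orders $2,\dots,N$.

\begin{definition}
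A feedback \emph{stabilizes radius $r$ with overshoot $M\ge1$} if every closed-loop solution with $\|u_0\|_\infty\le r$ is global, tends to zero in $L^\infty$, and satisfies $\|u(t)\|_\infty\le M\|u_0\|_\infty$ for all $t\ge0$.
\end{definition}

\section{Main results}\label{sec:results}

\begin{theorem}[Stabilization with radius $N/k$]\label{thm:main}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold. There are $c,C>0$, depending only on $D_f,\rho_f,L,H$ and satisfying $cC\le1/2$, with the following property. If $N\ge2$, $1\le k\le N$ and
\[
0<r\le c\,N/k,
\]
then there is $P\in\Vcal_{N,k}$ such that, for $p\in\{2,\infty\}$ and $\|u_0\|_p\le r$, the closed loop has a unique global solution satisfying:
\begin{enumerate}[label=(\roman*)]
\item \emph{(Overshoot and contraction.)} For all $t\ge0$,
\begin{equation}\label{eq:decay}
\|u(t)\|_p\le2e^{2L}\,(Cr/N)^{\lfloor t\rfloor}\,\|u_0\|_p .
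\end{equation}
\item \emph{(Superexponential decay.)} For all $t\ge1$, $\|u(t)\|_\infty\le A\exp(-\lambda(k+1)^t)$. Here $A,\lambda>0$ depend on the plant, $P$ and $r$, but not on $u_0$.
\end{enumerate}
\end{theorem}

For the converse, fix $\mu=10^{30}$; we have not optimized this value. Set
\[
\phi(v)=\sin v-v,\qquad \psi(a)=\int_0^{a^2}e^{-s^2}\,ds,
\]
and define
\begin{equation}\label{eq:example}
F[u](x)=\mu\,\mathbf 1_{(2/3,1]}(x)\;
\phi\Bigl(\int_{1/3}^{2/3}u-\int_0^{1/3}u+\psi\Bigl(3\int_0^{1/3}u\Bigr)\Bigr).
\end{equation}

\begin{theorem}[Optimality of the radius]\label{thm:radius}
The plant~\eqref{eq:example} satisfies Assumptions~\ref{ass:one} and~\ref{ass:two}, and its series~\eqref{eq:F} converges on all of $L^1$. For this plant and every $N\ge2$:
\begin{enumerate}[label=(\roman*)]
\item \emph{(Truncation.)} The closed loop under $K_N$ has an equilibrium $u$ with $0<\|u\|_\infty\le\mu$.
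\item \emph{(Arbitrary higher kernels.)} If $1\le k\le N$ and some $P\in\Vcal_{N,k}$ stabilizes radius $r$ with overshoot $M$, then
\begin{equation}\label{eq:upper}
r\le10\mu^2M^{5/k}\,N/k .
\end{equation}
\end{enumerate}
\end{theorem}

For this plant and any fixed $M\ge2e^{2L}$, the best radius in $\Vcal_{N,k}$ is therefore comparable to $N/k$, uniformly for $1\le k\le N$. By~\eqref{eq:upper}, even an overshoot exponential in $k$ changes only the constant. Truncation spends the whole order on accuracy at the origin, and its radius stays bounded.

\begin{theorem}[Optimality of the residual]\label{thm:residual}
There is an absolute constant $c_*>0$ with the following property. Whenever $80\le r\le N$, there is a plant with an everywhere convergent series~\eqref{eq:F}, satisfying Assumptions~\ref{ass:one} and~\ref{ass:two} with $D_f=\rho_f=L=H=1$, for which the following holds. For every Volterra polynomial $P$ of order at most $N$, some closed-loop solution with $\|u_0\|_\infty=r$ either fails to exist on $[0,1]$ or satisfies
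\[
\|u(1)\|_\infty\ge c_*\,r^2/N .
\]
\end{theorem}

This matches~\eqref{eq:decay} at $t=1$. In particular, the geometric decay in $N$ proved in~\cite{PartI} cannot be extended to large balls uniformly over the class, whatever kernels are used.

\section{The exact feedback and the target system}\label{sec:exact}

Both assumptions hold throughout Sections~\ref{sec:exact}--\ref{sec:proof}. We first extend the exact feedback beyond the domain of convergence of its series.

Let $S_su$ be the state at time $s$ under zero input, starting from $u\in L^1$. Picard iteration in $L^1$ and Gronwall's inequality show that it exists for all $s$ and that $\|S_su-S_sv\|_1\le e^{Ls}\|u-v\|_1$. Define
\begin{equation}\label{eq:predictor}
\kappa[u]=-\int_0^1F[S_su](1-s)\,ds,\qquad
\Tcal[u](x)=u(x)+\int_0^xF[S_su](x-s)\,ds .
\end{equation}
Since $F[u](x)$ depends only on $u|_{[0,x]}$, Gronwall's inequality also shows that, under any input,
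\begin{equation}\label{eq:causal}
u(t+s)=S_s\bigl(u(t)\bigr)\quad\text{on }(0,1-s).
\end{equation}

For small solutions, Proposition~\ref{prop:K} and $K[u](0)=0$ give $u(0,1)=u_0(1)-K[u_0](1)$. Integrating~\eqref{eq:plant} along the same characteristic and using~\eqref{eq:causal} gives $u(0,1)=u_0(1)-\kappa[u_0]$. Hence $\kappa=K[\cdot](1)$ near the origin.

\begin{lemma}[Regularity of the exact feedback]\label{lem:reg}
Let $H_1=He^{3L}$ and $\rho=\rho_f/(16(1+D_f))$. The functional $\kappa$ is Lipschitz on $L^1$, and
\begin{equation}\label{eq:second}
|\kappa[u+h]+\kappa[u-h]-2\kappa[u]|\le H_1\|h\|_1^2,\qquad
|\kappa[u]|\le\tfrac12H_1\|u\|_1^2 .
\end{equation}
Moreover, for $k\ge2$ and $\|u\|_2\le\rho/2$,
\begin{equation}\label{eq:tail}
|K_k[u]-\kappa[u]|\le\frac{2\|u\|_2^2}{\rho k}.
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz bound follows from that of $S_s$. Put $u^\pm=S_s(u\pm h)$ and $u^0=S_su$, and let
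\[
\Delta(s)=\sup_x\bigl|F[u^+](x)+F[u^-](x)-2F[u^0](x)\bigr|.
\]
Inserting the value of $F$ at the midpoint of $u^+$ and $u^-$ gives
\[
\Delta(s)\le H\bigl\|\tfrac12(u^+-u^-)\bigr\|_1^2+L\|u^++u^--2u^0\|_1
\le He^{2L}\|h\|_1^2+L\int_0^s\Delta .
\]
Thus $\Delta\le H_1\|h\|_1^2$ on $[0,1]$, which proves the first inequality in~\eqref{eq:second}. The function $t\mapsto\kappa[tu]$ then has second derivative bounded by $H_1\|u\|_1^2$ and is $O(t^2)$ at zero. This proves the second inequality.

By symmetrization and telescoping,
\[
\int_{T_n(x)}|u^{\otimes n}-v^{\otimes n}|\le\frac{n}{n!}\max(\|u\|_1,\|v\|_1)^{n-1}\|u-v\|_1 .
\]
Hence, on the complex $L^1$ ball of radius $2\rho$, the series~\eqref{eq:F} is holomorphic with Lipschitz constant at most $D_f((1-2\rho/\rho_f)^{-2}-1)\le1/2$. For complex $\|u\|_1\le\rho$, the Picard iteration for $S_su$, $0\le s\le1$, contracts within this ball. So $\kappa$ is holomorphic and bounded by $\rho$ on the complex ball of radius $\rho$. Cauchy's estimate gives
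\begin{equation}\label{eq:cauchy}
|\kappa^{(n)}[u]|\le\rho\,(\|u\|_1/\rho)^n .
\end{equation}
Summing over $n>k$ and using $2^{2-k}\le2/k$ proves~\eqref{eq:tail}.
\end{proof}

\begin{lemma}[Norm conversion and transport]\label{lem:target}
For $1\le p\le\infty$,
\begin{equation}\label{eq:equiv}
e^{-L}\|u\|_p\le\|\Tcal[u]\|_p\le e^L\|u\|_p .
\end{equation}
For a solution with continuous input, put $w(t)=\Tcal[u(t)]$ and $b(t)=U(t)-\kappa[u(t)]$. Then
\begin{equation}\label{eq:transport}
w(x,t)=\begin{cases}w(x+t,0),&x+t\le1,\\ b(x+t-1),&x+t>1.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $w=\Tcal[u]$. By~\eqref{eq:predictor}, $\|w-u\|_\infty\le(e^L-1)\|u\|_1$, which gives the upper bound. For almost every $\xi\in(s,1)$,
\[
(S_su)(\xi-s)=w(\xi)-\int_s^\xi F[S_\sigma u](\xi-\sigma)\,d\sigma .
\]
So $z(s)=\|S_su\|_{L^1(0,1-s)}$ satisfies $z(s)\le\|w\|_1+L\int_s^1z$. Therefore $\|u-w\|_\infty\le L\int_0^1z\le(e^L-1)\|w\|_1$, which gives the lower bound.

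To prove~\eqref{eq:transport}, continue the solution after time $t$ with zero input. By~\eqref{eq:mild} and~\eqref{eq:causal}, $w(x,t)$ equals the value with which the characteristic through $(x,t)$ starts, plus the integral of $F$ along that whole characteristic. By~\eqref{eq:predictor} and~\eqref{eq:causal}, this is the right side of~\eqref{eq:transport}.
\end{proof}

In particular, the exact feedback $U=\kappa[u]$ brings every state in $L^2$ to zero at time one.

\section{Polynomial approximation on a ball}\label{sec:jackson}

We next approximate $\kappa$ on a ball of any radius. The proof uses the $L^1$ norm in~\eqref{eq:second}. Each of $d$ orthonormal step functions has squared $L^1$ norm $1/d$, so Gaussian smoothing in all $d$ directions has a cost independent of $d$.

For $d$ a power of two, let $V_d$ be the space of step functions on $d$ equal cells of $[0,1]$. Let $\Pi_d$ be the orthogonal projection onto $V_d$.

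\begin{lemma}[Uniform approximation]\label{lem:jackson}
For every $R>0$ and every integer $m\ge1$, there is a Volterra polynomial $Q$ of order at most $m$ with
\[
|Q[u]-\kappa[u]|\le22H_1R^2/m,\qquad u\in B_R .
\]
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_d$ be the $L^2$-normalized cell indicators. Let $Z=\sum Z_ie_i$ with independent standard Gaussian $Z_i$. For functions on $V_d$ define $\Gcal\varphi(u)=\E\varphi(u+\tau Z)$, where $\tau^2=4eR^2/m$. Put $g=\Gcal\kappa$ and $G=\Gcal g$.

\emph{Smoothing error.} Since $Z_i$ is symmetric, \eqref{eq:second} gives
\[
|\E\kappa[v+\tau Z_ie_i]-\kappa[v]|\le H_1\tau^2/(2d),\qquad v\in V_d.
\]
Adding one coordinate at a time yields $|g-\kappa|\le H_1\tau^2/2$. Hence $|G-\kappa|\le H_1\tau^2$ on $V_d$.

\emph{Taylor coefficients.} The functions $g$ and $G$ are entire, being Gaussian convolutions of Lipschitz functions. The function $g$ inherits the second-difference bound, so $|D^2g(u)(h,h)|\le H_1\|h\|_1^2$. Polarization gives $|\partial_i\partial_jg|\le2H_1/d$.

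For bounded $\varphi$, differentiating the Gaussian density gives
\[
\partial^\alpha\Gcal\varphi(0)=\tau^{-|\alpha|}\,\E[\varphi(\tau Z)\,\mathrm{He}_\alpha(Z)].
\]
The Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. By Bessel's inequality, the Hilbert--Schmidt norm of the $l$-th derivative satisfies
\[
\|D^l\Gcal\varphi(0)\|^2=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\,|\partial^\alpha\Gcal\varphi(0)|^2
\le l!\,\tau^{-2l}\sup|\varphi|^2 .
\]
Apply this to $\varphi=\partial_i\partial_jg$ with $l=n-2$, and sum over the $d^2$ pairs $(i,j)$. The Taylor coefficient $a_n=D^nG(0)/n!$, viewed in $V_d^{\otimes n}\subset L^2([0,1]^n)$, then satisfies
\begin{equation}\label{eq:an}
\|a_n\|\le2H_1\tau^{2-n}/\sqrt{n!},\qquad n\ge2 .
\end{equation}
Also $|a_0|\le H_1\tau^2$, and $\|a_1\|$ is at most the Lipschitz constant of $\kappa$.

\emph{Truncation of $G$.} Let $Q_d$ be the Taylor polynomial of $G$ of degree $m$. For $n>m$, the inequality $n!\ge(n/e)^n$ gives $(R/\tau)^n/\sqrt{n!}\le2^{-n}$. By~\eqref{eq:an}, $|Q_d-G|\le H_1\tau^2$ on $V_d\cap B_R$. On this set, therefore,
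\[
|Q_d-\kappa|\le2H_1\tau^2\le22H_1R^2/m .
\]

\emph{Passage to the limit.} The kernels $a_0,\dots,a_m$ are bounded independently of $d$. Along a subsequence they converge weakly to the kernels of a Volterra polynomial $Q$, and then $Q_d[u]\to Q[u]$ for each $u$. The spaces $V_d$ are nested, so the estimate holds for $Q$ on $\bigcup_dV_d\cap B_R$. It extends to $B_R$ by continuity.
\end{proof}

We will use cutoffs that depend on the size of the state. The functional $\|u\|_2^2$ is not of the form~\eqref{eq:poly}, but $\|\Pi_du\|_2^2$ is. The next lemma permits this substitution.

\begin{lemma}[Projection]\label{lem:proj}
Let $E$ be $\kappa$ or a Volterra polynomial. For every $R>0$,
\[
\lim_{d\to\infty}\ \sup_{0\ne u\in B_R}\frac{|E[u]-E[\Pi_du]|}{\|u\|_2}=0 .
\]
\end{lemma}

\begin{proof}
For a polynomial, the quotient is at most $\sum_{n\ge1}\|p_n-\Pi_d^{\otimes n}p_n\|R^{n-1}$, which tends to zero. For $\kappa$, fix $\eta>0$. On $B_\eta$ the quotient is at most $H_1\eta$, by~\eqref{eq:second}. By Lemma~\ref{lem:jackson}, $\kappa$ is within $\eta^2$ of a Volterra polynomial on $B_R$. Outside $B_\eta$ the quotient is therefore at most $2\eta+o(1)$, uniformly. Let $\eta\to0$.
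\end{proof}

\section{Sector bound on the residual}\label{sec:sector}

Lemma~\ref{lem:jackson} alone would give only practical stability, because its error does not vanish with the state. We obtain a relative error by joining approximants on dyadic shells, with $K_k$ on the innermost ball. The following cutoffs do this without any logarithmic loss in the order.

\begin{lemma}[Polynomial cutoff]\label{lem:cutoff}
Let $\nu,m\ge1$ be integers, $R>0$, and $\ell=R/\nu$. There is an even polynomial $\theta$ of degree at most $4m\nu$ such that, for $0<s\le R$,
\[
0\le\theta(s)\le1,\qquad 1-\theta(s)\le(s/\ell)^2,\qquad \theta(s)\le(2\ell/s)^{2m}.
\]
Moreover $1-\theta(s)=O(s^{2m+2})$ at zero, and $\theta\equiv1$ if $\nu=1$.
\end{lemma}

\begin{proof}
Write $s=R\sin\vartheta$ and set
\[
q(s)=\Bigl(\frac{\sin\nu\vartheta}{\nu\sin\vartheta}\Bigr)^2
=\frac1{\nu^2}\sum_{i,j=1}^\nu\cos\bigl(2(i-j)\vartheta\bigr).
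\]
This is an even polynomial in $s$ of degree $2\nu-2$, and $0\le q\le\min(1,\ell^2/s^2)$. Since $|\sin j\vartheta|\le|j\sin\vartheta|$, we also have $1-q\le s^2/(3\ell^2)$. Let
\[
\theta=\sum_{i=m}^{2m}\binom{2m}{i}q^i(1-q)^{2m-i},
\]
the probability of at least $m$ successes in $2m$ independent trials of success probability $q$. A union bound gives $\theta\le(4q)^m$. Markov's inequality for the number of failures gives $1-\theta\le2(1-q)$. Finally, $1-\theta$ is divisible by $(1-q)^{m+1}$.
\end{proof}

\begin{proposition}[Sector approximation]\label{prop:sector}
There is $C_1$, depending only on $H_1$ and $\rho$, such that the following holds. If $N\ge2$, $1\le k\le N$ and $0<R\le\rho N/(320k)$, then some $P\in\Vcal_{N,k}$ satisfies
\begin{equation}\label{eq:sector}
|P[u]-\kappa[u]|\le C_1\frac RN\,\|u\|_2,\qquad u\in B_R .
\end{equation}
\end{proposition}

\begin{proof}
In this proof, $\lesssim$ hides constants depending only on $H_1$ and $\rho$, and $s=\|u\|_2$. Replacing $k$ by $\max(k,2)$, we may assume $k\ge2$ and $R\le\rho N/(160k)$. If $N<5k$, then $R\le\rho/32$, and $P=K_N$ works by~\eqref{eq:tail}. Assume $N\ge5k$.

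\emph{Scales.} Choose $J\ge0$ with $N/(10k)<2^J\le N/(5k)$. For $0\le j\le J$ put
\[
\delta=2^{-J}R,\qquad r_j=2^j\delta,\qquad m_j=2^jk .
\]
Then $\delta/k\le10R/N$ and $8\delta\le\rho/2$. Let $Q_0=K_k$. For $j\ge1$, let $Q_j$ be given by Lemma~\ref{lem:jackson} with radius $8r_j$ and order $m_j$. By that lemma and~\eqref{eq:tail}, the errors $E_j=Q_j-\kappa$ satisfy
\begin{equation}\label{eq:Ej}
|E_j|\lesssim r_j^2/m_j=r_j\delta/k\quad\text{on }B_{8r_j},\qquad0\le j\le J .
\end{equation}

Let $\theta_j$ be the cutoff with $\nu=2^{J-j}$ and $m=m_j$, so that $\ell=r_j$. Put $\chi_0=\theta_0$ and $\chi_j=\theta_j-\theta_{j-1}$. These even polynomials have degree at most $4k2^J$ and sum to one. On $[0,R]$,
\begin{equation}\label{eq:chi}
|\chi_j(s)|\le\min(1,4s^2/r_j^2),\qquad j\ge1 .
\end{equation}

\emph{Each error outside its own ball.} Let $8r_j<s\le R$. By~\eqref{eq:second} and~\eqref{eq:Ej}, $|Q_j|\lesssim r_j^2$ on $B_{8r_j}$. Apply~\eqref{eq:cheb} on the line through $0$ and $u$. Since $m_j\ge2$ and $|\kappa[u]|\lesssim s^2$, we obtain
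\[
|E_j[u]|\lesssim r_j^2\,\bigl(s/(4r_j)\bigr)^{m_j}.
\]
In this range $\theta_j(s)\le(r_j/s)^{m_j}$, and for $j\ge1$ the same bound holds for $\theta_{j-1}(s)$. Hence
\[
|\chi_j(s)E_j[u]|\lesssim r_j^24^{-m_j}\le r_j\delta/k .
\]

\emph{Summation.} Together with~\eqref{eq:Ej} and~\eqref{eq:chi}, this gives, on all of $B_R$,
\[
|\chi_j(s)E_j[u]|\lesssim\frac\delta k\,r_j\min(1,4s^2/r_j^2),\qquad j\ge1 .
\]
Splitting the sum at $r_j=2s$ shows that $\sum_jr_j\min(1,4s^2/r_j^2)\le8s$. The term $j=0$ is $\lesssim\delta s/k$, by~\eqref{eq:tail} if $s\le8\delta$ and by the previous step otherwise. Thus
\begin{equation}\label{eq:sum}
\sum_{j=0}^J\bigl|\chi_j(\|u\|_2)E_j[u]\bigr|\lesssim\frac RN\|u\|_2,\qquad u\in B_R .
\end{equation}

\emph{The feedback.} Define
\begin{equation}\label{eq:P}
P[u]=\sum_{j=0}^J\chi_j(\|\Pi_du\|_2)\,Q_j[u].
\end{equation}
This is a Volterra polynomial of order at most $5k2^J\le N$. For $j\ge1$ we have $\chi_j(s)=O(s^{2k+2})$. So $P-K_k=O(\|u\|_2^{2k+2})$, and $P\in\Vcal_{N,k}$.

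Finally, $P[u]-\kappa[u]=\sum_j\chi_j(\|\Pi_du\|_2)E_j[u]$. By Lemma~\ref{lem:proj}, for large $d$, replacing every $E_j[u]$ by $E_j[\Pi_du]$ changes this sum by at most $(R/N)\|u\|_2$ on $B_R$. Applying~\eqref{eq:sum} to $\Pi_du$ proves~\eqref{eq:sector}.
\end{proof}

\section{Proof of the stabilization theorem}\label{sec:proof}

Set
\[
C=2e^{3L}C_1,\qquad c=\min\Bigl(\frac{\rho e^{-2L}}{640},\frac1{2C}\Bigr),\qquad
R=2e^{2L}r,\qquad q=\frac{Cr}N\le\frac12 .
\]
Take $P$ from Proposition~\ref{prop:sector}, and let $w$ and $b$ be as in Lemma~\ref{lem:target}.

\subsection*{Step 1: Local well-posedness.}
Every Volterra polynomial is bounded and Lipschitz on bounded subsets of $L^2$. In $C([0,\tau];L^2)$, the input term of~\eqref{eq:mild} carries a factor $\sqrt\tau$ and the source term a factor $\tau$. The right side of~\eqref{eq:mild} is therefore a contraction on the ball of radius $\|u_0\|_2+1$ for small $\tau$, uniformly on bounded sets of $u_0$. A unique solution exists and continues as long as its $L^2$ norm stays bounded.

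\subsection*{Step 2: Invariance.}
Suppose that $u(t)\in B_R$ on $[0,T]$. By~\eqref{eq:sector} and~\eqref{eq:equiv},
\begin{equation}\label{eq:b}
|b(t)|\le q\|w(t)\|_2 .
\end{equation}
With $Y=\max_{[0,T]}\|w(t)\|_2$, formula~\eqref{eq:transport} gives $Y^2\le\|w(0)\|_2^2+q^2Y^2$. Hence $Y\le(2/\sqrt3)\|w(0)\|_2$, and
\[
\|u(t)\|_2\le(2/\sqrt3)e^{2L}r<R .
\]
By continuity the solution never leaves $B_R$, so it is global.

\subsection*{Step 3: Contraction.}
Put $Y_j=\sup_{t\ge j}\|w(t)\|_2$. Step 2 gives $Y_0\le2\|w(0)\|_2$. For $t\ge j+1$, \eqref{eq:transport} and~\eqref{eq:b} give $\|w(t)\|_\infty\le qY_j$. In particular $Y_{j+1}\le qY_j$. For $t<1$ they give $\|w(t)\|_\infty\le\max(\|w(0)\|_\infty,qY_0)=\|w(0)\|_\infty$. Thus
\[
\|w(t)\|_p\le2q^{\lfloor t\rfloor}\|w(0)\|_p,\qquad p\in\{2,\infty\},
\]
and~\eqref{eq:equiv} proves (i).

\subsection*{Step 4: Superexponential decay.}
Since $P\in\Vcal_{N,k}$, estimate~\eqref{eq:cauchy} gives $|P[u]-\kappa[u]|\le A_0\|u\|_2^{k+1}$ near zero. After increasing $A_0$, this holds on $B_R$. Therefore $Y_{j+1}\le A_1Y_j^{k+1}$ for some $A_1>0$. By Step 3 there is $j_0$, independent of $u_0$, with $A_1^{1/k}Y_{j_0}\le1/e$. Induction gives
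\[
A_1^{1/k}Y_j\le\exp\bigl(-(k+1)^{j-j_0}\bigr),\qquad j\ge j_0 .
\]
Since $\|u(t)\|_\infty\le e^LY_{\lfloor t\rfloor-1}$ for $t\ge1$, this proves (ii). \qed

\section{Optimality of the radius}\label{sec:radius}

This section concerns the plant~\eqref{eq:example}. The functions $\phi$ and $\psi$ are entire, with bounded first and second derivatives on $\R$, and $\phi(v)=O(v^3)$. Lemma~\ref{lem:plants} in the appendix therefore gives the first assertion of Theorem~\ref{thm:radius}.

On a two-dimensional space of states, the predictor~\eqref{eq:predictor} reduces to an equation of pendulum type. Let $u_0=\alpha+\beta(x-2/3)_+$, and let $v(t)$ be the argument of $\phi$ in~\eqref{eq:example} along $S_tu_0$. For $t<1/3$, the state equals $\alpha$ on $[0,1/3]$. Its value at $x=2/3$ is $\alpha+\beta t+\mu\int_0^t\phi(v)$. Hence
\begin{equation}\label{eq:pendulum}
v''=\beta+\mu\phi(v),\qquad v(0)=\psi(\alpha),\qquad v'(0)=0,
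\end{equation}
and
\[
\kappa[u_0]=-\Theta(\alpha,\beta),\qquad \Theta(\alpha,\beta):=\mu\int_0^{1/3}\phi(v(t))\,dt .
\]
Consequently $K_N[u_0]=-\Theta_N(\alpha,\beta)$, where $\Theta_N$ is the Taylor polynomial of $\Theta$ of total degree $N$.

\begin{lemma}[Taylor coefficients]\label{lem:coeff}
The function $\Theta$ is even in $\alpha$. It is holomorphic and bounded by $1$ for $|\alpha|,|\beta|\le1/\mu$. Moreover,
\[
\Theta(\alpha,0)=\sum_{j\ge1}\gamma_j\alpha^{4j+2},\qquad|\gamma_j|\ge(\mu/432)^j .
\]
\end{lemma}

\begin{proof}
Evenness follows from that of $\psi$. For complex $|v|\le1$ we have $|\phi(v)|\le|v|^3$ and $|\phi'(v)|\le|v|^2$. So the integral form of~\eqref{eq:pendulum} is a contraction on $\{\sup_{[0,1/3]}|v|\le2/\mu\}$ whenever $|\alpha|,|\beta|\le1/\mu$. This gives holomorphy and the bound.

Let $\beta=0$. Then $\Theta$ is an odd function of $\psi(\alpha)$ that starts at order three, and $\psi(\alpha)$ is an odd function of $\alpha^2$. Only the stated powers can occur. Substitute $\alpha=e^{i\pi/4}z$ and $v=iy$. Then
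\[
y''=\mu(\sinh y-y),\qquad y(0)=\int_0^{z^2}e^{s^2}ds,\qquad y'(0)=0,\qquad\Theta=iy'(1/3).
\]
The series of $\sinh y-y$ and of $y(0)$ have nonnegative coefficients. By Picard iteration, the series of $y$ in $(z,t)$ dominates, coefficient by coefficient, the solution of $\tilde y''=\mu\tilde y^3/6$ with $\tilde y(0)=z^2$ and $\tilde y'(0)=0$. That solution is $\sum_jc_j\mu^jz^{4j+2}t^{2j}$, where $c_0=1$ and
\[
(2j+2)(2j+1)\,c_{j+1}=\frac16\sum_{j_1+j_2+j_3=j}c_{j_1}c_{j_2}c_{j_3}.
\]
The sum has $(j+1)(j+2)/2$ terms, so induction gives $c_j\ge48^{-j}$. Hence $|\gamma_j|\ge2j\,3^{1-2j}(\mu/48)^j\ge(\mu/432)^j$.
\end{proof}

\begin{remark}
Thus $K[\cdot](1)$ has a finite radius of convergence, although $F$ is entire. The passage from an entire $F$ to an entire $K$, asserted for continuous kernels in~\cite[Corollary 1 and Remark 2]{Exact}, fails for the bounded kernels allowed in~\cite{PartI}.
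\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
For real $a$, the profile
\[
u_a(x)=a+\beta(a)\,(x-2/3)_+,\qquad\beta(a):=-\mu\phi(\psi(a)),
\]
solves $u_a'+F[u_a]=0$. It is an equilibrium under a feedback $P$ exactly when
\[
h_P(a):=a+\beta(a)/3-P[u_a]
\]
vanishes. The function $\beta(a)$ is even, entire and $O(a^6)$. For real $0<|a|\le1$ we have $0<\|u_a\|_\infty\le\mu$. For every $P\in\Vcal_{N,1}$ we have $h_P(a)=a+O(a^2)$.

\emph{Part (i).} For $P=K_N$ we have $h_P(a)=a+f(a)$, where
\[
f(a)=\beta(a)/3+\Theta_N(a,\beta(a))
\]
is even and entire. Suppose that $h_P$ has no zero in $[-1,1]\setminus\{0\}$. Then $h_P(a)>0>h_P(-a)$ for $0<a\le1$. Since $f$ is even, this gives $|f|\le1$ on $[-1,1]$.

For complex $|a|\le1$ we have $|\psi(a)|\le3/2$, so $|\beta(a)|\le\mu(\sinh\frac32-\frac32)\le\mu$. By Lemma~\ref{lem:coeff} and Cauchy's estimate, the homogeneous term of $\Theta$ of degree $n$ is at most $\mu^{2n}$ in modulus at $(a,\beta(a))$. Thus $|f|\le\mu^{3N}$ on the unit disk.

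In the upper half disk, the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+a}{1-a}\le2|a|$. The maximum principle for $\log|f|$, applied in both half disks, gives $|f(a)|\le\mu^{6N|a|}$. Cauchy's estimate on $|a|=1/\log\mu$ now yields
\begin{equation}\label{eq:fn}
|f^{(n)}(0)|/n!\le e^{6N}(\log\mu)^n .
\end{equation}

On the other hand, $v\equiv\psi(a)$ solves~\eqref{eq:pendulum} for the data $(a,\beta(a))$. So $\Theta(a,\beta(a))=-\beta(a)/3$, and near zero
\[
f(a)=(\Theta_N-\Theta)(a,\beta(a)).
\]
Monomials of $\Theta_N-\Theta$ that contain $\beta$ contribute $O(a^{N+6})$. Choose $j\ge1$ with $N<n:=4j+2\le N+4$. The coefficient of $a^n$ in $f$ is then $-\gamma_j$. Since $N<n\le6j$, Lemma~\ref{lem:coeff} and~\eqref{eq:fn} imply
\[
\mu\le432\,e^{36}(\log\mu)^6 .
\]
For $\mu=10^{30}$ the right side is less than $3\cdot10^{29}$. This contradiction proves (i).

\emph{Part (ii).} By~\eqref{eq:mild} and the continuity of $U$, the state on $(1-t,1)$ tends uniformly to $P[u_0]$ as $t\downarrow0$. The overshoot bound therefore implies
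\begin{equation}\label{eq:gain}
|P[u]|\le M\|u\|_\infty,\qquad\|u\|_\infty\le r .
\end{equation}

Suppose first that $k\ge6$. Let $n$ be the largest integer of the form $4j+2$ not exceeding $k$. Then $j\ge1$ and $n-1\ge k/2$. On constant states, the polynomial $a\mapsto P[a\mathbf 1]/a$ has degree less than $N$ and is bounded by $M$ on $[-r,r]$. Its coefficient of $a^{n-1}$ is $-\gamma_j$, and $|\gamma_j|\ge1$. By~\eqref{eq:markov},
\[
1\le\frac{M(N/r)^{n-1}}{(n-1)!}\le M\Bigl(\frac{eN}{(n-1)r}\Bigr)^{n-1}.
\]
Hence $r\le2eM^{2/k}N/k$, which implies~\eqref{eq:upper}.

Now let $k\le5$, and suppose that $r\ge2\mu^2MN$. For $\|u\|_\infty\le\mu$, the polynomial $t\mapsto P[tu]/t$ vanishes at zero. By~\eqref{eq:gain} it is bounded by $M\mu$ for $|t|\le r/\mu$. Summing the coefficient bounds~\eqref{eq:markov} gives
\[
|P[u]|\le M\mu\,(e^{N\mu/r}-1)\le2M\mu^2N/r\le1 .
\]
Since $\psi(1)>0.7$, we have $\beta(-1)>\mu/20$, and so $h_P(-1)>0$. But $h_P(a)<0$ for small negative $a$. There is thus a nonzero equilibrium of norm at most $\mu\le r$, which contradicts stabilization. Hence $r<2\mu^2MN$, which implies~\eqref{eq:upper} for $k\le5$.
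\end{proof}

\section{Optimality of the residual}\label{sec:residual}

To prove Theorem~\ref{thm:residual}, we choose more well-separated states than an order-$N$ polynomial can interpolate. We then build a plant whose exact feedback takes, on these states, a sign pattern that no such polynomial has.

\subsection*{Step 1: The states.}
Let $d=40N$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ in $\{\pm1\}^d$ has at most $2^de^{-d/8}$ points. Greedy selection gives a set $\Sigma\subset\{\pm1\}^d$ with pairwise distances at least $d/4$ and
\[
|\Sigma|\ge e^{5N}>(40e)^N\ge\sum_{n\le N}\binom dn .
\]
The last sum is the dimension of the polynomials of degree at most $N$ on $\{\pm1\}^d$. So there are real weights $\nu_\sigma$, $\sigma\in\Sigma$, with $\sum|\nu_\sigma|=1$, that annihilate all these polynomials. Choose signs $\epsilon_\sigma$ with $\epsilon_\sigma\nu_\sigma=|\nu_\sigma|$.

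Let $I_0=(1/3,1/2)$, and divide $(1/2,2/3)$ into equal intervals $I_1,\dots,I_d$. Put $z(u)=(\int_{I_i}u)_{i=0}^d$. Let $u^\sigma$ equal $r$ on $I_0$, $r\sigma_i$ on $I_i$, and zero elsewhere. Then $\|u^\sigma\|_\infty=r$ and
\[
z(u^\sigma)=(r/6,\,h\sigma),\qquad h:=r/(6d)\le1 .
\]

\subsection*{Step 2: A smooth function with the chosen signs.}
Let $\omega(t)=\sqrt{1+t^2}-1$. This function is even and convex, with $|\omega'|\le1$, $\omega''\le1$ and $(\omega')^2\le2\omega$. Also $\omega(h)\ge h^2/3$. Set
\[
W_\sigma(z)=\sum_{i=1}^d\omega(z_i-h\sigma_i),\qquad A=\frac{dh^2}{12}=\frac{r^2}{432d}.
\]
For distinct $\sigma,\sigma'\in\Sigma$, convexity gives $W_\sigma+W_{\sigma'}\ge(d/4)\cdot2\omega(h)\ge2A$.

Fix a smooth function $\zeta$ supported in $[-1/2,1/2]$ with $\zeta(0)=1$, and define
\[
g_0(z)=A\,\zeta(6z_0/r-1)\sum_{\sigma\in\Sigma}\epsilon_\sigma\,\zeta\bigl(W_\sigma(z)/A\bigr).
\]
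The summands have disjoint supports, so $g_0(z(u^\sigma))=\epsilon_\sigma A$. The support of $g_0$ is compact and lies in $\{z_0\ge r/12\}$.

All first and second partial derivatives of $g_0$ are bounded by an absolute constant $C_2\ge1$. For derivatives involving $z_0$, this follows from $A\le r$ and $r\ge1$. For the others, the only term that needs attention is $\zeta''\,\partial_iW_\sigma\,\partial_jW_\sigma/A$. On its support, $|\partial_iW_\sigma\,\partial_jW_\sigma|\le2W_\sigma\le A$.

\subsection*{Step 3: An entire function with the same properties.}
Let $g_\eta$ be the convolution of $g_0$ with the Gaussian of covariance $\eta^2I$. It is entire, has the same real derivative bounds, and tends to $g_0$ uniformly on $\R^{d+1}$ as $\eta\to0$. For complex $z$ with $\sum|z_i|\le3$,
\[
|g_\eta(z)|\le(2\pi\eta^2)^{-(d+1)/2}\,\|g_0\|_{L^1}\exp\Bigl(\frac{9-(r/12-3)^2}{2\eta^2}\Bigr).
\]
This tends to zero because $r\ge80$. By Cauchy's estimate, $\nabla g_\eta(0)\to0$ as well. For small $\eta$, the function
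\[
g(z)=\frac{g_\eta(z)-g_\eta(0)-\nabla g_\eta(0)\cdot z}{2C_2}
\]
therefore has real first and second partial derivatives bounded by $1$. It is bounded by $1$ on the complex set $\sum|z_i|\le3$, and
\begin{equation}\label{eq:signs}
\epsilon_\sigma\,g(z(u^\sigma))\ge A/(4C_2),\qquad\sigma\in\Sigma .
\end{equation}

\subsection*{Step 4: The plant.}
Define
\[
F[u](x)=\mathbf 1_{(2/3,1]}(x)\;g\Bigl(\int_{I_0-(1-x)}u,\ \dots,\ \int_{I_d-(1-x)}u\Bigr).
\]
By Lemma~\ref{lem:plants}, its series converges everywhere, and both assumptions hold with all four constants equal to $1$. The dynamics on $[0,2/3]$ are pure transport, so $\int_{I_i-s}S_su=\int_{I_i}u$ for $s<1/3$. Formula~\eqref{eq:predictor} gives
\[
\kappa[u]=-g(z(u))/3 .
\]

Let $P$ have order at most $N$. Then $\sigma\mapsto P[u^\sigma]$ is a polynomial of degree at most $N$, so by~\eqref{eq:signs}
\[
\sum_\sigma\nu_\sigma\bigl(P[u^\sigma]-\kappa[u^\sigma]\bigr)
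=\frac13\sum_\sigma\nu_\sigma\,g(z(u^\sigma))\ge\frac A{12C_2}.
\]
For some $u_0=u^\sigma$, the residual thus satisfies $|b(0)|\ge A/(12C_2)$. If the solution exists on $[0,1]$, then $b$ is continuous there, and Lemma~\ref{lem:target} gives
\[
\|u(1)\|_\infty\ge e^{-1}\max_{[0,1]}|b|\ge\frac{A}{12eC_2}.
\]
Since $A=r^2/(17280N)$, this proves Theorem~\ref{thm:residual}. \qed

\section{Conclusions}

The bounded radius in~\cite{PartI} is a property of truncation itself. It persists on a plant that the exact feedback stabilizes globally. Under Assumption~\ref{ass:two}, redesigning the kernels above order $k$ gives a radius proportional to $N/k$. In the worst case this is optimal in $\Vcal_{N,k}$ at bounded sup-norm overshoot.

The results have three limitations. The feedback~\eqref{eq:P} is obtained through a weak limit, and we give no bound on the cost of computing its kernels. The radius bound~\eqref{eq:upper} does not cover feedback with a linear term, or dynamic or time-varying feedback. The plant in Theorem~\ref{thm:residual} depends on $N$ and $r$, and that theorem concerns the state at time one only.

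\appendix

\section{Plants built from finitely many integrals}

\begin{lemma}\label{lem:plants}
For $x\in(2/3,1]$, let $J_0(x),\dots,J_d(x)$ be disjoint subintervals of $[0,2/3]$ with endpoints continuous in $x$. Let $g$ be entire on $\mathbb C^{d+1}$ and real on $\R^{d+1}$, with $g(0)=0$ and $\nabla g(0)=0$. Then
\[
F[u](x)=\mathbf 1_{(2/3,1]}(x)\;g\Bigl(\int_{J_0(x)}u,\dots,\int_{J_d(x)}u\Bigr)
\]
is given by a series~\eqref{eq:F} that converges for all $u\in L^1$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $|g|\le D$ on the complex set $\sum|z_i|\le3$, then Assumption~\ref{ass:one} holds with $D_f=D$ and $\rho_f=1$.
\item If $|\partial_ig|\le L$ and $|\partial_i\partial_jg|\le H$ on $\R^{d+1}$ for all $i,j$, then Assumption~\ref{ass:two} holds with these constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $g$ in its Taylor series. For $x>2/3$, the kernel $f_n(x,\xi)$ vanishes unless every $\xi_l$ lies in one of the intervals. In that case it equals $\partial^\alpha g(0)$, where $\alpha_i$ counts the $\xi_l$ in $J_i(x)$. Cauchy's estimate on the polydisk with radii $3\alpha_i/n$ gives
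\[
|\partial^\alpha g(0)|\le D\prod_{\alpha_i>0}\alpha_i!\,\Bigl(\frac n{3\alpha_i}\Bigr)^{\alpha_i}\le D\,(n/3)^n\le D\,n! .
\]
This proves (i). Part (ii) follows from Taylor's formula and $\sum_i|\int_{J_i(x)}h|\le\|h\|_1$.
\end{proof}

\end{document}
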